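# Posterior limits for radar receivers with finite memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A digital radar receiver merges \(D\) fast samples into each stored word, using a register with only \(m\) states. We study the Bayesian solution as the sampling frequency increases, for a finite-energy echo observed in white Gaussian noise on a fixed number of channels. The prior is arbitrary, and the register may be updated by any time-dependent randomized rule. The posterior can be made to converge to the analog posterior in mean total variation if and only if \(m/D^{r/2}\to\infty\), where \(r\ge1\) is the instantaneous rank of the echo. With less memory, the best performance follows a staircase. Throughout the range \(D^{j/2}\ll m\ll D^{(j+1)/2}\), the optimal Bayes value of every bounded decision problem with finitely many actions converges to that of an analog receiver with \(j\) adaptively steered beams. If \(m\ll\sqrt D\), the posterior converges to the prior.

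## 1. Introduction

The echo from a small piece of space debris is much weaker than the receiver noise. It is found by integrating many samples, and the motion of the object is then estimated with Bayesian methods [1]. Lasanen [2] asked how this solution behaves under faster sampling. She proved that, when the averages of the noisy echo over dyadic intervals are stored exactly, the posteriors converge to the posterior of the analog problem. This suggests that well-designed digital acquisition does not accumulate error.

We remove the assumption of exact storage. A fast converter delivers more samples than can be kept, so \(D\) consecutive samples are merged in a register and only the result is stored. The register has \(m\) states, and every update may discard information. Faster sampling therefore brings more opportunities for loss. We allow every update rule of the form
\[
S_i=F_i(R_i,S_{i-1},Y_i,U_i)\in\{1,\dots,m\},\tag{1}
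\]
where \(Y_i\) is the new input from the \(d\) channels, \(R_i\) consists of the words already stored, and \(U_i\) is independent randomness.

Theorem 3 gives the exact condition under which the analog posterior can be recovered, namely \(m/D^{r/2}\to\infty\). Here \(r\) is the number of channel directions in which the possible echoes differ at one instant. Theorem 2, our main result, describes what happens with less memory. In the limit, every \(\frac12\log_2D\) bits of register are worth one analog beam, that is, one linear combination of the channels steered according to the past data. A fraction of that amount is worth nothing. For example, as \(D\to\infty\), a register with \(D^{0.99}\) states does no better than one with \(D^{0.51}\) states, however it is programmed. The results are asymptotic, for a fixed model with white Gaussian noise. We do not identify the limit at the critical sizes \(m\asymp D^{j/2}\).

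Register lengths for particular linear decimators were analysed by Hogenauer [3]. Testing with an arbitrary finite memory goes back to Cover [4] and Hellman and Cover [5]. The closest lower bounds that we know concern the coin problem. Braverman, Garg and Woodruff [6] showed that the majority of \(n\) random bits needs \(\Omega(\log n)\) bits of memory, and that \(d\) copies need \(\Omega(d\log n)\) bits. Larger biases are treated in [7] and several passes in [8]. These results determine the number of bits up to a constant factor. The staircase lies inside that factor.

Our proof regards the law of the running posterior as a solution of a Fokker–Planck equation with a loss term. A small register confines this law to a small set, which forces the net diffusion matrix to degenerate. For this step we adapt the singular integral argument of De Philippis and Rindler [9] and the projection argument of Arroyo-Rabasa, De Philippis, Hirsch and Rindler [10]. Gennaioli and Rindler [11] have proved a related theorem on concentrating sequences under first-order constraints, and martingale models of such constraints appear in [12]. We prove the parabolic statement that we need in Section 3.

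## 2. The direct problem

We normalize the time window and the noise level to one. The unknown \(X\) takes values in a Polish space and has prior \(\pi\). The echo is a Borel map \(x\mapsto s(x)\in L^2([0,1];\mathbb R^d)\), and we fix a jointly measurable version \(s(x;t)\). The analog observation is
\[
Z(t)=\int_0^t s(X;u)\,du+W(t),\tag{2}
\]
where \(W\) is a standard Brownian motion in \(\mathbb R^d\), independent of \(X\). By the Cameron–Martin theorem, the law of \(Z\) is equivalent to Wiener measure.

Let \(X'\) be an independent copy of \(X\), and put \(u(t)=s(X;t)-s(X';t)\). The *instantaneous rank* is
\[
r=\operatorname*{ess\,sup}_t\ \operatorname{rank}\mathcal C(t),\qquad 
\mathcal C(t)=\mathbb E\,\frac{u(t)u(t)^T}{1+|u(t)|^2}.\tag{3}
\]
For the debris echo of [2], with a prior density and an echo that is not almost surely zero, \(r=1\) when only the real part is received. When both quadrature components are received, \(r=2\).

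A *digital receiver of type \((k,D,m)\)* makes \(n=kD\) updates (1), starting from \(S_0=1\). Write \(t_i=i/n\) and \(I_i=[t_{i-1},t_i)\). The input \(Y_i\) is the whole path \(Z(t)-Z(t_{i-1})\), \(t\in I_i\), so that any sampling method within \(I_i\) is covered. The maps \(F_i\) are measurable, and the \(U_i\) are independent of each other and of \((X,W)\). The stored record is
\[
R=(S_D,S_{2D},\dots,S_{kD}),
\]
and \(R_i\) consists of the words \(S_{lD}\) with \(0<lD<i\). All limits below are along a sequence of types with \(n\to\infty\). The case \(k=1\) is a receiver with \(m\) states in total.

For \(0\le j\le d\), let \(\mathcal B_j\) be the set of \(j\times d\) matrices with orthonormal rows. A *\(j\)-beam receiver* divides the window into some number \(q\) of equal blocks and observes exactly
\[
y_l=B_l(y_1,\dots,y_{l-1})\big(Z(l/q)-Z((l-1)/q)\big),\qquad l=1,\dots,q,\tag{4}
\]
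where the \(B_l\) are Borel maps into \(\mathcal B_j\). For \(j=0\) it observes nothing. We call the receiver *simple* if \(\mathbb R^j\) is partitioned into finitely many boxes, possibly unbounded, and \(B_l\) depends only on the boxes \(c_1,\dots,c_{l-1}\) containing \(y_1,\dots,y_{l-1}\).

An accumulator with random rounding can imitate a simple receiver.

**Theorem 1.** *Fix a simple \(j\)-beam receiver, and suppose that \(m/D^{j/2}\to\infty\). There are digital receivers from whose records \((c_1,\dots,c_q)\) can be computed with probability tending to one. They use only the increments \(Z(t_i)-Z(t_{i-1})\).*

**Proof.** Let \(j\ge1\). By absolute continuity we may take \(Z=W\). By passing to subsequences, we may assume that \(k\to\infty\) or that \(k\) is bounded. Choose \(K\to\infty\) with \(K^{2j}D^{j/2}=o(m)\), and put \(\gamma=1/(K\sqrt n)\). Let \([y]\) denote unbiased random rounding of each coordinate of \(y\) to a neighbouring point of \(\gamma\mathbb Z\).

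Suppose that \(k\to\infty\), and round the block ends to multiples of \(1/k\). During each word the register starts from zero and adds the vectors \([\hat B(Z(t_i)-Z(t_{i-1}))]\). If the sum leaves \([-K/\sqrt k,K/\sqrt k]^j\), the register stays in an overflow state until the end of the word, which is then read as zero. This uses at most \((2K^2\sqrt D+1)^j+1=o(m)\) states. Let \(\hat y_l\) be the sum of the words in block \(l\), and let \(\hat c_l\) be its box. In block \(l\) we use \(\hat B=B_l(\hat c_1,\dots,\hat c_{l-1})\).

Given the past, the error in one word is symmetric. The rounding errors in the word have total variance at most \(j/(K^2k)\), and overflow has probability at most \(2j/K^2\) by Doob's inequality. By the Cauchy–Schwarz inequality, the error in the word has second moment \(O(1/(Kk))\). These errors are orthogonal, so their sum over a block tends to zero in \(L^2\).

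If \(k\) is bounded, round the block ends to multiples of \(1/n\). Accumulate a whole block at a time within \([-K,K]^j\), and keep the earlier boxes \(\hat c_l\) in the register. This takes \(O(K^{2j}n^{j/2})=o(m)\) states, and the same error estimates apply.

In both cases \(\hat y_l-y_l\to0\) in probability on the event that the earlier boxes agree. Almost surely \(y_l\) is not on the boundary of a box. Induction on \(l\) completes the proof. ∎

## 3. Convergence results

We write \(\pi(\cdot|R)\) and \(\pi(\cdot|Z)\) for the digital and analog posteriors, and \(\|\cdot\|\) for the total variation norm of a measure. A decision problem is a bounded measurable gain \(g(x,u)\), where the action \(u\) ranges over a finite set. The Bayes value of data \(Y\) is
\[
v(Y)=\mathbb E\max_u\mathbb E[g(X,u)\,|\,Y].
\]
Let \(v_n\) be the supremum of \(v(R)\) over digital receivers of the given type. Let \(v^{(j)}\) be the supremum of \(v(y_1,\dots,y_q)\) over all \(j\)-beam receivers, with \(q\) arbitrary.

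**Theorem 2.** *Fix a model (2), a decision problem and an integer \(0\le j\le d\).*

*(i) If \(m/D^{j/2}\to\infty\), then \(\liminf v_n\ge v^{(j)}\).*

*(ii) If \(m/D^{(j+1)/2}\to0\), then \(\limsup v_n\le v^{(j)}\).*

*(iii) If \(m/\sqrt D\to0\), then \(\mathbb E\|\pi(\cdot|R)-\pi\|\to0\) for every sequence of digital receivers.*

*In particular, \(v_n\to v^{(j)}\) whenever \(D^{j/2}\ll m\ll D^{(j+1)/2}\).*

**Theorem 3.** *Fix a model (2) with instantaneous rank \(r\ge1\). There are digital receivers of the given types with*
\[
\mathbb E\|\pi(\cdot|R)-\pi(\cdot|Z)\|\to0\tag{5}
\]
*if and only if \(m/D^{r/2}\to\infty\).*

All the steps of the staircase can be distinct. Take \(X\sim N(0,I_d)\) and \(s(X;t)=X\). A \(j\)-beam receiver has a Gaussian posterior with precision matrix \(I+q^{-1}\sum_lB_l^TB_l\), whose trace is \(d+j\). Its mean square error is therefore at least \(d^2/(d+j)\), and cycling through the channels gives equality. Truncating \(X\) and restricting the estimates to a finite net approximates this problem by bounded ones, uniformly over all receivers. Hence the least digital mean square error tends to \(d^2/(d+j)\) throughout the \(j\)-th range.

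Both lower bounds on memory will be reduced to finite models. Suppose for now that \(X\in\{1,\dots,N\}\), with positive prior vector \(p^0\) and echoes \(s_1,\dots,s_N\). Posteriors are points of the probability simplex \(\mathcal P\subset\mathbb R^N\).

Let \(M_i\) be the posterior given \((R_i,S_i)\), with \(M_0=p^0\). For \(t\in I_i\), let \(M(t)\) be the posterior given \(R_i\), \(S_{i-1}\) and the part of \(Y_i\) up to time \(t\). Then \(M(t_{i-1})=M_{i-1}\). The Bayes and Itô formulas give the usual filtering equation on \(I_i\) [13],
\[
dM=\Sigma(t,M)\,d\bar W,
\]
where \(\bar W\) is the innovation Brownian motion. Row \(\alpha\) of \(\Sigma(t,p)\) is \(p_\alpha(s_\alpha(t)-\bar s)^T\), with \(\bar s=\sum_\beta p_\beta s_\beta(t)\). Put \(a=\Sigma\Sigma^T\) and \(w(t)=\sum_\alpha|s_\alpha(t)|^2\). Then \(\operatorname{tr}a\le w\), and Doob's inequality gives
\[
\frac1n\sum_{i=1}^n\mathbb P\Big(\sup_{t\in I_i}|M(t)-M_{i-1}|>K/\sqrt n\Big)\le K^{-2}\int_0^1w.\tag{6}
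\]

At time \(t_i\) the update replaces \(M_i'=M(t_i-)\) by \(M_i=\mathbb E[M_i'|R_i,S_i]\). Write \(\zeta_i=M_i'-M_i\) for the discarded part.

For each string \(\rho\) of \(l\) words, \(0\le l<k\), let \(1_\rho\) indicate that the record begins with \(\rho\), and let \(J_\rho=[l/k,(l+1)/k)\). Define a measure \(\mu_\rho\) and a positive semidefinite matrix measure \(L_\rho\) by
\[
\int\phi\,d\mu_\rho=\mathbb E\,1_\rho\int_{J_\rho}\phi(t,M(t))\,dt,
\]
\[
\int\phi\,dL_\rho=\mathbb E\,1_\rho\sum_{I_i\subset J_\rho}\zeta_i\zeta_i^T\int_0^12(1-u)\,\phi(t_i,M_i+u\zeta_i)\,du.
\]
Let \(\phi\) be smooth in \(p\), and continuous and piecewise smooth in \(t\). Apply Itô's formula between updates and Taylor's formula at updates. The linear terms have mean zero, and we obtain
\[
\mathbb E\,1_\rho\Big[\phi\big(\tfrac{l+1}k,M_{(l+1)D}\big)-\phi\big(\tfrac lk,M_{lD}\big)\Big]
=\int\partial_t\phi\,d\mu_\rho+\frac12\int\nabla^2\phi:(a\,d\mu_\rho-dL_\rho).\tag{7}
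\]
Here \(A:A'=\operatorname{tr}(AA')\), and \(\nabla\) acts on \(p\). With \(\mu=\sum_\rho\mu_\rho\) and \(L=\sum_\rho L_\rho\), summation gives
\[
\mathbb E\phi(1,M_n)-\phi(0,p^0)=\int\partial_t\phi\,d\mu+\frac12\int\nabla^2\phi:(a\,d\mu-dL).\tag{8}
\]
The time marginal of \(\mu\) is Lebesgue measure. Taking \(\phi=|p|^2\) shows that
\[
\int I:dL=\sum_i\mathbb E|\zeta_i|^2\le\int_0^1w.\tag{9}
\]

We give space-time the parabolic metric \(\max(|t-t'|^{1/2},|p-p'|_\infty)\), with closed balls \(\mathbb B(z,\tau)\). A *cube* \(Q\) of side \(\ell(Q)=\ell\) is a translate of \([0,\ell^2)\times[0,\ell)^N\). Let \(e_1(A)\ge e_2(A)\ge\cdots\) denote the eigenvalues of a symmetric matrix. For \(H,A\ge0\), put
\[
T_j(H,A)=\sum_{i>j}e_i(H^{1/2}AH^{1/2}).
\]

The next theorem is the central estimate. It says that, where the posterior is confined to a small set, its diffusion is lost in all but \(j\) directions.

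**Theorem 4.** *Fix a finite model, an integer \(j\ge0\), and a continuous positive semidefinite matrix function \(H\) on \([0,1]\times\mathcal P\). Consider any sequence of digital receivers. Suppose that, for each \(\rho\), a Borel set \(E_\rho\) is covered by balls whose radii satisfy \(\sum(\sqrt k\,\tau)^{j+3}\le\theta_n\), where \(\theta_n\to0\). Then*
\[
\int H:dL\ \ge\ \sum_\rho\int_{E_\rho}T_j(H,a)\,d\mu_\rho-o(1).\tag{10}
\]

For \(j\ge N\) there is nothing to prove. Let \(j<N\) and \(\kappa=j+3\). We need two deterministic lemmas. In them, \((\mu,\sigma,f)\) is any triple of finite measures on \(\mathbb R^{1+N}\), respectively nonnegative, symmetric matrix valued and real, such that
\[
\int\partial_t\phi\,d\mu+\frac12\int\nabla^2\phi:d\sigma+\int\phi\,df=0,\qquad\phi\in C_c^\infty.\tag{11}
\]
Matrices carry the Euclidean norm. Dilating a ball of radius \(\tau\) to unit size preserves (11), provided that the image of \(f\) is multiplied by \(\tau^2\).

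**Lemma 1.** *For every \(\varepsilon>0\) there is \(\eta>0\) with the following property. Let (11) hold, and let the measure \(\lambda\ge\mu+|\sigma|+|f|\) satisfy \(\lambda(\mathbb B(0,1))=1\) and \(\lambda(\mathbb B(0,4))\le4^\kappa\). Let \(A_0\) be a number and \(A\) a symmetric matrix, with \(|(A_0,A)|\le1\). Suppose that disjoint cubes \(Q\subset\mathbb B(0,4)\) satisfy*
\[
\sum_Q\ell(Q)^\kappa+\lambda\Big(\mathbb B(0,2)\setminus\bigcup Q\Big)+\sum_Q\big|(\mu,\sigma)(Q)-(A_0,A)\lambda(Q)\big|\le\eta.\tag{12}
\]
*Then \(\min(A_0,e_{j+1}(A))\le\varepsilon\).*

**Proof.** Take a sequence of counterexamples with \(\eta\to0\). Passing to a subsequence and changing \(\eta\) by \(o(1)\), we may assume that the families of cubes are finite and that \((A_0,A)\) is fixed, with \(A_0\ge\varepsilon\) and \(e_{j+1}(A)\ge\varepsilon\). Choose a linear map \(\Pi:\mathbb R^N\to\mathbb R^{j+1}\) with \(\Pi A\Pi^T=2A_0I\). Choose a smooth \(\chi\ge0\) that equals one on \(\mathbb B(0,1)\) and is supported in \(\mathbb B(0,2)\).

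Let \(u,\nu_0,\nu_1\) be the images under \((t,p)\mapsto(t,\Pi p)\) of
\[
A_0\chi\lambda,\qquad \chi(\mu-A_0\lambda),\qquad \tfrac12\chi\,\Pi(\sigma-A\lambda)\Pi^T.
\]
Testing (11) with \(\chi(t,p)\psi(t,\Pi p)\) gives
\[
(1+\partial_t-\Delta)u=h_0+\operatorname{div}h_1-\partial_t\nu_0+\operatorname{div}\operatorname{div}\nu_1.\tag{13}
\]
The measures \(h_0,h_1\) have bounded mass and support in a fixed compact set.

The image of \(Q\) lies in a ball \(\mathbb B_Q\) of radius \(C\ell(Q)\). Such a ball in \(\mathbb R\times\mathbb R^{j+1}\) has volume \(C'\ell(Q)^\kappa\), so the total volume of these balls tends to zero. From the part of \(\nu=(\nu_0,\nu_1)\) that comes from \(Q\), subtract a point mass in \(\mathbb B_Q\) with the same integral. This gives
\[
\nu=\nu'+\sum_Qb_Q,
\]
where \(b_Q\) is supported in \(\mathbb B_Q\), has integral zero, and \(\sum\|b_Q\|\le C\). Also \(\|\nu'\|\to0\), by (12) and because \(\chi\) oscillates by \(O(\eta^{1/\kappa})\) on each cube. Convolve everything with a mollifier of radius smaller than every \(\ell(Q)\). All the measures then become smooth functions, and these properties persist with a larger \(C\).

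The operator in (13) has the fundamental solution
\[
G(t,y)=1_{t>0}\,e^{-t}(4\pi t)^{-(j+1)/2}e^{-|y|^2/4t}.
\]
Thus \(u=u_0+\mathcal T\nu\), where
\[
u_0=G*(h_0+\operatorname{div}h_1),\qquad \mathcal T\nu=G*(-\partial_t\nu_0+\operatorname{div}\operatorname{div}\nu_1).
\]
Since \(G\) and \(\nabla G\) are integrable, the functions \(u_0\) form a relatively compact set in \(L^1\), by the Kolmogorov–Riesz criterion. Since \(\int\mathcal T\nu=0\), we have \(\int u_0=\int u\ge\varepsilon\). We shall obtain a contradiction by showing that \(u_0\to0\) in measure.

The operator \(\mathcal T\) has a bounded Fourier multiplier. At parabolic distance \(\tau\) from the origin, the space and time derivatives of its kernel are \(O(\tau^{-\kappa-1})\) and \(O(\tau^{-\kappa-2})\), respectively. By the Calderón–Zygmund theorem [14, Chapter I, §5], such an operator is of weak type \((1,1)\). Hence \(\mathcal T\nu'\to0\) in measure.

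Let \(K\mathbb B_Q\) be the concentric ball with \(K\ge2\) times the radius. The kernel bounds and the cancellation of \(b_Q\) give
\[
\int_{(K\mathbb B_Q)^c}|\mathcal Tb_Q|\le C\|b_Q\|/K.
\]
The enlarged balls have total volume at most \(CK^\kappa\eta\). Letting \(K\to\infty\) slowly shows that \(\sum_Q\mathcal Tb_Q\to0\) in measure.

Finally, the integral of \(u\) outside \(\bigcup\mathbb B_Q\) tends to zero by (12), so \(u\to0\) in measure. Therefore \(u_0\to0\) in measure and, by compactness, in \(L^1\). This contradicts \(\int u_0\ge\varepsilon\). ∎

**Lemma 2.** *For every \(\varepsilon>0\) there is \(\theta>0\) with the following property. Let (11) hold and put \(\lambda=\mu+|\sigma|+|f|\). Let the Borel set \(E\) be covered by balls with \(\sum\tau^\kappa\le\theta\). Then there are disjoint cubes \(Q\), of side at most \(\varepsilon\), such that*
\[
\mu\Big(E\setminus\bigcup Q\Big)\le\varepsilon\|\lambda\|,\qquad e_{j+1}(\sigma(Q))\le\varepsilon\lambda(Q)\quad\text{for every }Q.
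\]

**Proof.** Normalize \(\|\lambda\|=1\), and let \(K\ge4\) be a large power of two. Use the nested grids of cubes with sides \(1,\frac12,\frac14,\dots\), translated by a uniform random vector in \([0,1)^{1+N}\).

For \(l\ge1\), the cubes of *generation \(l\)* are the maximal grid cubes with
\[
\lambda(Q)\ge K^{2l\kappa}\ell(Q)^\kappa.
\]
Their sides are at most \(K^{-2l}\), and their unions \(\Omega_l\) decrease with \(l\). Let \(F=d(\mu,\sigma)/d\lambda\). Define \(F_l\) to be the \(\lambda\)-average of \(F\) on each cube of generation \(l\), and to equal \(F\) outside \(\Omega_l\). Then \((F_l)\) is a martingale bounded by one, so \(\sum_l\int|F_{l+1}-F_l|^2d\lambda\le1\). Put
\[
\omega_l=|F_{l+1}-F_l|+1_{\Omega_l\setminus\Omega_{l+1}}.
\]
By the Cauchy–Schwarz inequality, \(\sum_{l\le K^2}\int\omega_l\,d\lambda\le K+1\). Fix \(l\le K^2\) such that \(\int\omega_l\,d\lambda\), averaged over translations, is at most \(2/K\).

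Call \(z\) *heavy* if
\[
\lambda(\mathbb B(z,\tau))\ge K^{(2l+1)\kappa}\tau^\kappa
\]
for some \(\tau\in2^{\mathbb Z}\), and let \(\tau=\tau(z)\) be the largest such radius. It does not depend on the grid, it is at most \(K^{-2l-1}\), and maximality gives
\[
\lambda(\mathbb B(z,2^i\tau))\le K^{(2l+1)\kappa}(2^i\tau)^\kappa\le2^{i\kappa}\lambda(\mathbb B(z,\tau)),\qquad i\ge1.\tag{14}
\]
We discard three sets of points.

First, discard the points of \(E\) that are not heavy. A covering ball containing such a point lies in a ball centred at that point, with a dyadic radius at most four times as large. The discarded mass is therefore at most \(4^\kappa K^{(2K^2+1)\kappa}\theta\).

Second, discard a heavy point \(z\) if \(\mathbb B(z,4\tau)\) is not contained in one grid cube of side \(K\tau\). For each \(z\), this has probability at most \(C/K\). We can thus fix a translation for which both this discarded mass and \(\int\omega_l\,d\lambda\) are at most \(C/K\).

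Third, discard a heavy point if
\[
\int_{\mathbb B(z,4\tau)}\omega_l\,d\lambda>K^{-1/2}\lambda(\mathbb B(z,\tau)).
\]
Vitali's lemma selects disjoint balls \(\mathbb B(z,4\tau)\) of this kind such that the balls \(\mathbb B(z,32\tau)\) cover all these points. By (14), their mass is at most \(32^\kappa K^{1/2}\int\omega_l\,d\lambda\le CK^{-1/2}\).

Let \(z\) be a remaining heavy point. Its grid cube of side \(K\tau\) has mass at least \(K^{2l\kappa}(K\tau)^\kappa\). Hence a cube \(Q_z\) of generation \(l\) contains \(\mathbb B(z,4\tau)\). Let \((A_0,A)\) be the value of \(F_l\) on \(Q_z\).

Consider the cubes \(Q\) of generation \(l+1\) that meet \(\mathbb B(z,2\tau)\). If one of them had side \(\ell\ge\tau\), then
\[
\lambda(\mathbb B(z,4\ell))\ge K^{(2l+2)\kappa}\ell^\kappa\ge K^{(2l+1)\kappa}(4\ell)^\kappa,
\]
contrary to the maximality of \(\tau\). They therefore lie in \(\mathbb B(z,4\tau)\), and (14) gives \(\sum\ell(Q)^\kappa\le(4\tau/K)^\kappa\). Moreover,
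\[
\lambda\Big(\mathbb B(z,2\tau)\setminus\bigcup Q\Big)+\sum_Q\big|(\mu,\sigma)(Q)-(A_0,A)\lambda(Q)\big|\le\int_{\mathbb B(z,4\tau)}\omega_l\,d\lambda.
\]
Dilate \(\mathbb B(z,\tau)\) to unit size and divide by its mass. Since \(\tau\le1\), the hypotheses of Lemma 1 hold, with the left side of (12) at most \((4/K)^\kappa+K^{-1/2}\). For large \(K\) we conclude that
\[
\mu(Q_z)\le\tfrac\varepsilon2\lambda(Q_z)\qquad\text{or}\qquad e_{j+1}(\sigma(Q_z))\le\tfrac\varepsilon2\lambda(Q_z).
\]
The cubes of the first kind have total \(\mu\)-mass at most \(\varepsilon/2\). Keep those of the second kind. Choosing first \(K\) large and then \(\theta\) small proves the lemma. ∎

**Proof.** (Theorem 4) By (7), the measures \(\mu_\rho\) and \(\sigma_\rho=a\mu_\rho-L_\rho\) satisfy (11) with \(\|f_\rho\|\le2\mathbb E1_\rho\). Put \(\lambda_\rho=\mu_\rho+|\sigma_\rho|+|f_\rho|/k\). By (9),
\[
\sum_\rho\|\lambda_\rho\|\le3+2\int_0^1w.
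\]
Fix \(\varepsilon>0\), dilate radius \(k^{-1/2}\) to one, and apply Lemma 2. For large \(n\) we obtain, for every \(\rho\), disjoint cubes with the stated properties in the original coordinates.

Let \(Q\) be one of these cubes that meets \([0,1]\times\mathcal P\). Let \(H_Q\) be a value of \(H\) on it, and put \(A=\int_Qa\,d\mu_\rho\). The matrix
\[
H_Q^{1/2}\big(A-L_\rho(Q)-\varepsilon\lambda_\rho(Q)I\big)H_Q^{1/2}
\]
has at most \(j\) positive eigenvalues and is bounded above by \(H_Q^{1/2}AH_Q^{1/2}\). Its trace is thus at most the sum of the \(j\) largest eigenvalues of the latter. It follows that
\[
H_Q:L_\rho(Q)+C\varepsilon\lambda_\rho(Q)\ge T_j(H_Q,A)\ge\int_QT_j(H_Q,a)\,d\mu_\rho.
\]
The second inequality holds because \(T_j(H_Q,\cdot)\) is a minimum of linear functions, by Ky Fan's principle.

Sum over \(Q\) and \(\rho\). The matrices \(H^{1/2}aH^{1/2}\) and \(a^{1/2}Ha^{1/2}\) have the same eigenvalues, so \(|T_j(H,a)-T_j(H_Q,a)|\le C|H-H_Q|w\). Together with (9), this shows that replacing \(H_Q\) by \(H\) costs an amount that vanishes with \(\varepsilon\), uniformly in \(n\). The uncovered parts of the \(E_\rho\) have total mass \(O(\varepsilon)\). Their contribution also vanishes uniformly, because \(T_j(H,a)\le Cw(t)\) and \(\mu\) has Lebesgue time marginal. Since \(H:dL\ge0\), this proves (10). ∎

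We can now identify the limits.

**Proof.** (Theorem 2) (i) Given \(X=x\), the outputs (4) have density
\[
\prod_{l=1}^q\varphi\Big(y_l-B_l(y_1,\dots,y_{l-1})\int_{(l-1)/q}^{l/q}s(x;t)\,dt\Big),
\]
where \(\varphi\) is the \(N(0,I_j/q)\) density. The maps \(B_l\) and any decision rule are almost everywhere limits of functions that depend only on finitely many boxes. By Scheffé's lemma the expected gains converge. Thus \(v^{(j)}\) is approached by simple receivers whose decisions depend only on \((c_1,\dots,c_q)\), and Theorem 1 applies.

(ii) Replacing \(s\) by \(\tilde s\) changes the law of \((X,Z)\) by at most \(2\mathbb E\min(1,\|s(X)-\tilde s(X)\|_{L^2})\) in total variation. This controls the change in value for all receivers at once. We may therefore assume that \(s\) takes finitely many values \(s_1,\dots,s_N\), all step functions on a common uniform grid. Replace \(X\) by the label of its echo and \(g\) by its conditional mean, and normalize \(|g|\le1\). Then
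\[
v(R)=\mathbb E\Phi(M_n),\qquad\Phi(p)=\max_u\sum_\alpha p_\alpha g(\alpha,u).
\]

We construct a test function for (8) from the \(j\)-beam problem. Choose \(q\) so that the echoes are constant on each block, and write \(\odot\) for coordinatewise multiplication. On the positive orthant define
\[
V_q=\Phi,\qquad V_{l-1}(p)=\max_{B\in\mathcal B_j}\mathbb E\,V_l(p\odot\Lambda_l^B),
\]
\[
(\Lambda_l^B)_\alpha=\exp\Big(\langle Bs_\alpha,\xi\rangle-\frac{|Bs_\alpha|^2}{2q}\Big).
\]
Here \(\xi\sim N(0,I_j/q)\), and \(s_\alpha\) is evaluated on block \(l\). By the Cameron–Martin formula, a measurable choice of maximizers defines a \(j\)-beam receiver of value \(V_0(p^0)\). Hence \(V_0(p^0)\le v^{(j)}\). By induction, every \(V_l\) is convex, homogeneous of degree one, and 1-Lipschitz for the norm \(|p|_1\). Consequently \(|V_l-V_{l-1}|\le Cq^{-1/2}|p|_1\).

We smooth these functions, following the mollification method for Bellman equations in [15]. Let \(\vartheta\) be a smooth probability density supported in \([-\varepsilon,\varepsilon]^N\), where \(\varepsilon\le1\), and put
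\[
\tilde V_l(p)=\int V_l(p\odot e^y)\vartheta(y)\,dy.
\]
Then \(\tilde V_l\) is convex and homogeneous, and \(|\tilde V_l-V_l|\le2\varepsilon|p|_1\). Since coordinatewise multiplications commute,
\[
\tilde V_{l-1}(p)\ge\mathbb E\,\tilde V_l(p\odot\Lambda_l^B)\qquad\text{for every }B\in\mathcal B_j.\tag{15}
\]
Derivatives in the variables \(\log p_\alpha\) can be placed on \(\vartheta\). Those of order at most four are thus bounded by \(C_\varepsilon|p|_1\) for \(\tilde V_l\), and by \(C_\varepsilon q^{-1/2}|p|_1\) for \(\tilde V_l-\tilde V_{l-1}\). Applying the same argument to the bounded function \(\partial_\beta V_l\) gives
\[
p_\alpha|\partial_\alpha\partial_\beta\tilde V_l(p)|\le C_\varepsilon.\tag{16}
\]
These constants do not depend on \(q\).

Write \(\Gamma[V]=\sum_{\alpha,\beta}p_\alpha p_\beta\,\partial_\alpha\partial_\beta V\,s_\alpha s_\beta^T\). For \(|p|_1\le2\), two applications of Itô's formula show that the right side of (15) equals
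\[
\tilde V_l(p)+\frac1{2q}\operatorname{tr}\big(B\,\Gamma[\tilde V_l]B^T\big)+O_\varepsilon(q^{-2}).
\]
Let \(V(t,\cdot)\) interpolate linearly between the values \(V(l/q,\cdot)=\tilde V_l\). For \(|p|_1\le2\) and almost every \(t\), we obtain
\[
\partial_tV+\tfrac12\max_{B\in\mathcal B_j}\operatorname{tr}\big(B\,\Gamma[V]B^T\big)\le C_\varepsilon q^{-1/2}.\tag{17}
\]

To avoid the boundary of the orthant, take \(0<\delta\le1/N\) and put \(p'=p+(\delta,\dots,\delta)\). Define \(\phi(t,p)=V(t,p')\). Then \(H=\nabla^2\phi\) is continuous and positive semidefinite on \([0,1]\times\mathcal P\). Homogeneity gives \(Hp'=0\), so
\[
\Gamma[V](t,p')=\sum_{\alpha,\beta}p'_\alpha p'_\beta H_{\alpha\beta}(s_\alpha-\bar s)(s_\beta-\bar s)^T.
\]
The matrix \(\Sigma^TH\Sigma\) is the same sum with \(p_\alpha p_\beta\) in place of \(p'_\alpha p'_\beta\). By (16), the two differ by \(O_\varepsilon(\delta)\). The nonzero eigenvalues of \(\Sigma^TH\Sigma\) are those of \(H^{1/2}aH^{1/2}\). Therefore (17) yields
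\[
\partial_t\phi+\tfrac12\big(H:a-T_j(H,a)\big)\le C_\varepsilon(q^{-1/2}+\delta).\tag{18}
\]

We now use the size of the register. Given the record \(\rho\), each \(M_{i-1}\) with \(I_i\subset J_\rho\) has at most \(m\) possible values \(p\). Let \(E_\rho\) be the union of the corresponding balls \(\mathbb B((t_{i-1},p),K/\sqrt n)\). There are at most \(Dm\) of them, so
\[
\sum(\sqrt k\,\tau)^{j+3}\le Dm\,(K/\sqrt D)^{j+3}=K^{j+3}\,m/D^{(j+1)/2}.
\]
This tends to zero if \(K\to\infty\) slowly. By (6), \(\sum_\rho\mu_\rho(E_\rho^c)\to0\). Theorem 4 and the bound \(T_j(H,a)\le Cw\) give
\[
\int H:dL\ge\int T_j(H,a)\,d\mu-o(1).
\]
Insert this and (18) into (8). For any sequence of receivers,
\[
\limsup\mathbb E\Phi(M_n)\le v^{(j)}+8\varepsilon+2N\delta+C_\varepsilon(q^{-1/2}+\delta).
\]
Let \(q\to\infty\) and \(\delta\to0\), and then let \(\varepsilon\to0\). This proves (ii).

(iii) Let \(P_x\) be the law of \(R\) when \(X=x\). Apply (ii), with \(j=0\), to the test between two equally likely points \(x,x'\). It gives \(\|P_x-P_{x'}\|\to0\). By dominated convergence,
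\[
\mathbb E\|\pi(\cdot|R)-\pi\|\le\iint\|P_x-P_{x'}\|\,d\pi(x)\,d\pi(x')\to0.\qquad∎
\]

It remains to prove the criterion for convergence to the analog posterior. Here we must also exclude the critical sizes \(m\asymp D^{r/2}\).

**Proof.** (Theorem 3) Suppose first that \(m/D^{r/2}\to\infty\). Choose a measurable \(B(t)\in\mathcal B_r\) whose row space contains the range of \(\mathcal C(t)\) for almost every \(t\). Put \(\tilde Z(t)=\int_0^tB\,dZ\). By (3) and Fubini's theorem, \((I-B^TB)s(X)\) is almost surely a fixed function. Hence \(\int(I-B^TB)\,dZ\) is independent of \((X,\tilde Z)\).

The analog posterior density \(\varrho\) with respect to \(\pi\) is therefore an \(L^1(\pi)\)-valued function of \(\tilde Z\). It can be approximated in \(L^1(\mathbb P;L^1(\pi))\) by a bounded continuous function of finitely many values of \(\tilde Z\) at rational times. Approximate \(B\) by a \(\mathcal B_r\)-valued step function, and then round the block increments to boxes. This places \(\varrho\) within any given \(\varepsilon\) of a function of the boxes of a simple \(r\)-beam receiver.

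By Theorem 1, for large \(n\), \(\varrho\) is within \(2\varepsilon\) of a function of \(R\). The digital posterior density is \(\mathbb E[\varrho|R]\), so it is within \(4\varepsilon\) of \(\varrho\). A diagonal choice of receivers gives (5).

Conversely, suppose that (5) holds and that \(m\le CD^{r/2}\) along a subsequence. We first pass to a finite model. Given \(R\), independently draw \(Z'\) from the conditional law of \(Z\). The total variation distance between the laws of \((R,Z,X)\) and \((R,Z',X)\) is the left side of (5). Along a further subsequence, for \(\pi\)-almost every \(x\), the law of \(Z'\) given \(X=x\) thus converges in total variation to that of \(Z\).

If \(\mathcal C(t)\) has rank \(r\), then \(r+1\) independent copies of \(s(X;t)\) are affinely independent with positive probability. By Fubini's theorem we can select \(N=r+1\) points having the preceding convergence property, a set \(\Theta\subset[0,1]\) of positive measure, and \(c>0\), such that their echoes satisfy
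\[
\Big|\sum_\alpha u_\alpha s_\alpha(t)\Big|\ge c|u|\qquad\text{whenever }t\in\Theta\text{ and }\sum_\alpha u_\alpha=0.\tag{19}
\]
Give these points the uniform prior, keep the same receivers, and let \(M^Z\) be the analog posterior. Evaluating the analog posterior at \(Z'\) estimates the indicator vector of \(X\) with asymptotically optimal mean square error. The estimator \(M_n\) is at least as good. By orthogonality, \(\mathbb E|M^Z-M_n|^2\to0\).

Next we show that the total loss vanishes. Let \(M^{(i)}\) be the posterior given \(R_i,S_i\) and all \(Y_{i'},U_{i'}\) with \(i'>i\). These sigma algebras decrease with \(i\), and so
\[
\sum_i\mathbb E|M^{(i-1)}-M^{(i)}|^2=\mathbb E|M^Z-M_n|^2.
\]
Let \(\Lambda_i\) be the vector of Cameron–Martin likelihoods of the increments of \(Z\) on \([t_i,1]\). Then \(M^{(i-1)}\) and \(M^{(i)}\) are the normalizations of \(M_i'\odot\Lambda_i\) and \(M_i\odot\Lambda_i\). Given \(X\), the vector \(\Lambda_i\) is independent of \(\zeta_i\). It lies in \([C^{-1},C]^N\) with conditional probability at least \(1/2\), for a constant \(C\) independent of \(i\) and \(n\). On this event, multiplication by \(\Lambda_i\) followed by normalization has a uniformly Lipschitz inverse on \(\mathcal P\). Hence
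\[
\varepsilon_n:=\int I:dL=\sum_i\mathbb E|\zeta_i|^2\le C'\,\mathbb E|M^Z-M_n|^2\to0.\tag{20}
\]

We now find a region where \(a\) has \(r\) eigenvalues bounded away from zero. Let \(\Theta_n\) be the part of \(\Theta\) lying in intervals with \(|I_i\cap\Theta|\ge|\Theta|/(2n)\). Then \(|\Theta_n|\ge|\Theta|/2\). Put \(c_0=\frac12\mathbb E\min_\alpha M^Z_\alpha>0\), and define
\[
O=\{(t,p)\in\Theta_n\times\mathcal P:\ \min_\alpha p_\alpha\ge c_0\}.
\]
Since \(M(t)\) is a conditional expectation of \(M^Z\), Jensen's inequality gives \(\mathbb E\min_\alpha M_\alpha(t)\ge2c_0\). Thus \(\mu(O)\ge c_0|\Theta|/2\).

Let \((t,p)\in O\) and \(\sum_\alpha y_\alpha=0\). The vector \(u_\alpha=p_\alpha(y_\alpha-p\cdot y)\) has sum zero and satisfies \(u\cdot y\ge c_0|y|^2\). Since \(\Sigma^Ty=\sum_\alpha u_\alpha s_\alpha\), inequality (19) shows that
\[
T_{r-1}(I,a)\ge e_r(a)\ge(cc_0)^2\qquad\text{on }O.\tag{21}
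\]

The last step shows that a vanishing loss forces the states of the register to cluster. Put \(\delta=n^{-1/2}\), and let \(K\to\infty\) so slowly that \(K\delta\to0\) and \(K^{2r+8}\varepsilon_n\to0\). For each \(\rho\) and each \(I_i\subset J_\rho\), consider the at most \(m\) possible values of \(M_i\) given \(\rho\). Call \(p\) *crowded* if at least \(K^{r+3}\) of them lie within \(2K\delta\) of \(p\).

A maximal family of crowded points at mutual distances greater than \(4K\delta\) has at most \(m/K^{r+3}\) members. Let \(E_\rho\) be the union, over \(I_i\subset J_\rho\), of the balls \(\mathbb B((t_{i-1},p),5K\delta)\) about these members. Then
\[
\sum(\sqrt k\,\tau)^{r+2}\le\frac{Dm}{K^{r+3}}\Big(\frac{5K}{\sqrt D}\Big)^{r+2}\le\frac CK\to0.
\]

Suppose that \(R_i=\rho\), \(t\in I_i\), and \((t,M(t))\in O\setminus E_\rho\). For large \(n\), one of the following occurs.

(a) The process \(M\) moves farther than \(K\delta\) from \(M_{i-1}\) during \(I_i\).

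(b) \(|\zeta_i|>K^{-r-4}\delta\).

(c) All coordinates of \(M_i'\) are at least \(c_0/2\), and \(M_i'\) is within \(K^{-r-4}\delta\) of one of fewer than \(K^{r+3}\) points determined by \((R_i,S_{i-1})\).

Indeed, if (a) and (b) fail, then \(M_{i-1}\) is not crowded and \(M_i\) lies within \(2K\delta\) of it.

Averaged over \(i\), the probability of (a) is \(O(K^{-2})\) by (6), and that of (b) is at most \(K^{2r+8}\varepsilon_n\). For (c), condition on \(X,R_i,S_{i-1}\). The vector \(\big(\log(M'_{i,\alpha}/M'_{i,N})\big)_{\alpha\le r}\) is then Gaussian. Its covariance is the Gram matrix of the functions \(s_\alpha-s_N\) in \(L^2(I_i)\). By (19), this is at least \(c'\delta^2I\) when \(I_i\) meets \(\Theta_n\). The logarithmic coordinates are Lipschitz where \(\min_\alpha p_\alpha\ge c_0/2\). Hence (c) has probability at most \(CK^{r+3}K^{-r(r+4)}\le C/K\).

We have shown that \(\sum_\rho\mu_\rho(O\setminus E_\rho)\to0\). Apply Theorem 4 with \(j=r-1\) and \(H=I\), and use (21). This gives
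\[
\liminf\varepsilon_n\ge(cc_0)^2\,c_0|\Theta|/2>0,
\]
which contradicts (20). ∎

## References

[1] Markkanen J, Lehtinen M and Landgraf M 2005 Real-time space debris monitoring with EISCAT *Advances in Space Research* **35** 1197–209

[2] Lasanen S 2008 Converging posterior distributions in space debris monitoring *J. Phys.: Conf. Ser.*

[3] Hogenauer E B 1981 An economical class of digital filters for decimation and interpolation *IEEE Trans. Acoust. Speech Signal Process.* **29** 155–62

[4] Cover T M 1969 Hypothesis testing with finite statistics *Ann. Math. Statist.* **40** 828–35

[5] Hellman M E and Cover T M 1970 Learning with finite memory *Ann. Math. Statist.* **41** 765–82

[6] Braverman M, Garg S and Woodruff D P 2020 The coin problem with applications to data streams *Proc. 61st IEEE Symp. on Foundations of Computer Science*

[7] Braverman M, Garg S and Zamir O 2021 Tight space complexity of the coin problem *Proc. 62nd IEEE Symp. on Foundations of Computer Science* (ECCC TR21-083)

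[8] Braverman M, Garg S, Li Q, Wang S, Woodruff D P and Zhang J 2024 A new information complexity measure for multi-pass streaming with applications arXiv:2403.20283

[9] De Philippis G and Rindler F 2016 On the structure of \(\mathcal A\)-free measures and applications *Ann. of Math.* **184** 1017–39

[10] Arroyo-Rabasa A, De Philippis G, Hirsch J and Rindler F 2019 Dimensional estimates and rectifiability for measures satisfying linear PDE constraints *Geom. Funct. Anal.* **29** 639–58

[11] Gennaioli L and Rindler F 2026 Concentration phenomena and the Vanishing Mass Conjecture arXiv:2608.20899

[12] Ayoush R, Stolyarov D and Wojciechowski M 2021 Sobolev martingales *Rev. Mat. Iberoam.* **37** 1225–46

[13] Liptser R S and Shiryaev A N 2001 *Statistics of random processes* vol 1, 2nd edn (Berlin: Springer)

[14] Stein E M 1993 *Harmonic analysis: real-variable methods, orthogonality, and oscillatory integrals* (Princeton, NJ: Princeton University Press)

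[15] Krylov N V 2000 On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients *Probab. Theory Related Fields* **117** 1–16
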